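# THE PRICE OF RESTRICTING THE BLOCK SIZE IN JAMES–STEIN BLOCK THRESHOLDING

Claude

*Autonomous unpublished manuscript*

Data-driven block thresholding of $d$ Gaussian observations searches all block sizes up to $d^{1/2}$. We ask what is lost if only $k$ sizes, fixed in advance, are available. The loss is measured by the worst-case risk ratio of blockwise James–Stein rules, each with its ideal threshold. For the usual grid of blocks and $k=(\log d)^{o(1)}$, the smallest ratio is asymptotic to $2\log d/(k\log\log d)$. It is governed by divisibility. For $k=1$ it is attained by a size of the form $\operatorname{lcm}(1,\dots,m)$, whereas all powers of two together give $(2/3+o(1))\log d$. For a bounded ratio, order $\log d$ sizes are necessary and sufficient. If all grids, including the oracle's, are shifted at random, the smallest ratio for fixed $k$ is asymptotic to $(2\log d)^{1/(k+1)}$. In wavelet regression, SureBlock realizes at least a quarter of the fixed-grid gain on suitable signals.

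**1. Introduction.** Suppose a function $f$ is to be recovered from

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n,\tag{1}$$

where $\sigma$ is known and the $z_i$ are independent $N(0,1)$ variables. Block thresholding cuts each level of empirical wavelet coefficients into blocks of $L$ neighbors and shrinks each block according to its energy.

The choice of $L$ has mostly been studied through rates of convergence. Following Hall, Kerkyacharian and Picard (1998), Cai (1999, 2002) showed that $L$ of order $\log n$ reconciles global and pointwise adaptivity. Autin, Freyermuth and von Sachs (2014) compared block rules by their maxisets. Hall, Penev, Kerkyacharian and Picard (1997) and Cai and Silverman (2001) reduced the influence of block boundaries by moving or overlapping the blocks.

Cai and Zhou (2009) let the data choose. At a level with $d$ coefficients, their SureBlock procedure minimizes Stein's unbiased risk estimate over the threshold and over all $L\le d^{1/2}$, and it mimics an oracle that knows the best pair. Their simulations favor this search, and in one example it selects the sizes $2,3,1,5,3,5,1$. Oracle inequalities of this type [see also Bellec and Zhang (2021)] bound the cost of a search, but do not say what the search can gain. Minimax theory over Besov bodies does not measure that gain either, since the exact minimax risk there is reached by mimicking coordinatewise rules [Zhang (2005)].

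In this paper we ask how much the oracle gains from its freedom to choose the block size, and how many sizes it needs. We have not found these questions in the literature. The *price* of a set of sizes is the largest factor, over all signals, by which the oracle risk grows when the oracle is confined to that set. The criterion is modeled on the ideal risk ratio of Donoho and Johnstone (1994) and the risk inflation of Foster and George (1994).

The classical sizes $L=1$ and $L\approx\log d$ both have price of order $\log d$. The best single size has price

$$(1+o(1))\,\frac{2\log d}{\log\log d},$$

and using $k=(\log d)^{o(1)}$ sizes divides this only by $k$. The reason is arithmetic: a small size can be imitated by its multiples, but not by its neighbors. When all grids are shifted at random, divisibility plays no role. The best price for fixed $k$ is then asymptotic to $(2\log d)^{1/(k+1)}$, and $(2\log d)^{1/2}$ is an asymptotically optimal single size.

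Section 2 treats the normal mean problem on the usual grid, and Section 3 treats shifted grids. Section 4 returns to wavelet regression. All proofs are in Section 5.

**2. Estimation of a normal mean.** A single resolution level corresponds to the model

$$x_i=\theta_i+z_i,\qquad i=1,\dots,d,$$

with total squared error as loss. Put $\Lambda=2\log d$. All block sizes are integers in $[1,d^{1/2}]$, and asymptotic statements refer to $d\to\infty$.

2.1. *The price of a set of block sizes.* For $x\sim N(\mu,I_L)$ with energy $s=\|\mu\|^2$, let

$$\hat\mu_\lambda(x)=(1-\lambda/\|x\|^2)_+\,x,\qquad r_L(\lambda,s)=E\|\hat\mu_\lambda(x)-\mu\|^2 .$$

The $L$-blocks are the integer intervals $(jL,(j+1)L]$ that meet $[1,d]$. A block extending beyond $[1,d]$ is completed with independent observations of mean zero, which are counted in the loss. With $s_B=\sum_{i\in B}\theta_i^2$, the ideal risk of size $L$ is

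$$R_L(\theta)=\inf_{\lambda\ge0}\sum_B r_L(\lambda,s_B).$$

Up to normalization and the convention for the last block, $\min_\ell R_\ell(\theta)$ is the oracle risk of Cai and Zhou (2009). For a nonempty set $\mathcal L$ of sizes, define

$$\rho(\mathcal L)=\sup_{\theta\ne0}\frac{\min_{L\in\mathcal L}R_L(\theta)}{\min_{1\le\ell\le d^{1/2}}R_\ell(\theta)},\qquad \rho_k=\min_{|\mathcal L|\le k}\rho(\mathcal L).\tag{2}$$

Our upper bounds rest on the following comparison, which has no additive remainder.

PROPOSITION 1. *Let $0<\varepsilon\le1$. There are an absolute constant $C$ and a constant $C_\varepsilon$ such that, for every $\theta$:*

(a) *if $\ell$ divides $L$, then $R_L\le C(L/\ell)R_\ell$;*

(b) *if $\ell\le L$, then $R_L\le \ell^{-1}\{(1+\varepsilon)\Lambda+C_\varepsilon L\}R_\ell$;*

(c) *if $\ell\ge L$, then $R_L\le C(1+\Lambda/L)R_\ell$.*

The factor $\Lambda/\ell$ in (b) has a simple source. A coefficient just below the detection level costs nearly $\Lambda$ if it is alone in its block. If it shares an $\ell$-block with a large coefficient, the block is hardly shrunk and the pair costs about $\ell$. When $\ell$ does not divide $L$, some $\ell$-blocks are cut by the $L$-grid, and the pair can be placed across the cut.

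2.2. *Optimal sets of block sizes.* Let $q(L)$ be the least positive integer that does not divide $L$.

THEOREM 1. (a) *Uniformly in $L$, $\rho(\{L\})\asymp L+\Lambda/q(L)$.*

(b) *If $\log k=o(\log\log d)$, then*

$$\rho_k=(1+o(1))\,\frac{2\log d}{k\log\log d}.$$

*For $k=1$ this is attained by the largest number $\operatorname{lcm}(1,\dots,m)$ not exceeding $\Lambda/(\log\Lambda)^2$.*

(c) *For fixed $\delta\in(0,1)$ and $k\le(\log d)^{1-\delta}$, $\rho_k\asymp\log d/(k\log\log d)$, with constants depending on $\delta$.*

(d) *The set $\{1,2,4,8,\dots\}$ of all dyadic sizes has price $(2/3+o(1))\log d$.*

Thus one well-chosen size has a smaller price than the entire dyadic scale. The next theorem describes when the price becomes bounded.

THEOREM 2. (a) *For a sequence $k=k(d)$, the price $\rho_k$ is bounded if and only if $\liminf k/\log d>0$.*

(b) *If $m\le d^{1/2}$ and $m/\log d\to\infty$, then $\rho(\{1,\dots,m\})\to1$.*

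REMARK. The upper bounds concern ideal risks. The lower bounds are proved for the realized loss of every monotone shrinkage rule, so they also apply to data-driven thresholds. For $k$ between the ranges of Theorems 1(c) and 2(a), our proofs determine $\rho_k$ only within a factor of order $\log\log d$.

**3. Randomly shifted blocks.** Suppose now that the grid of size $L$ is translated by a uniform element of $\{0,\dots,L-1\}$, drawn independently of the data. The ideal risk becomes

$$\bar R_L(\theta)=\inf_{\lambda\ge0}\frac1L\sum_B r_L(\lambda,s_B),$$

where $B$ runs over all intervals of $L$ integers that meet $[1,d]$. Define $\bar\rho(\mathcal L)$ and $\bar\rho_k$ as in (2), with $\bar R$ in both numerator and denominator. For $\mathcal L=\{L_1<\dots<L_k\}$, put $L_{k+1}=\infty$ and

$$\gamma(\mathcal L)=\max\Big\{L_1,\ \max_{1\le i\le k}\frac{\min(L_{i+1},\Lambda)}{L_i}\Big\}.$$

THEOREM 3. (a) *Uniformly in $\mathcal L$, $\bar\rho(\mathcal L)\asymp\gamma(\mathcal L)$. Uniformly in $k$, $\bar\rho_k\asymp\Lambda^{1/(k+1)}$.*

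(b) *For fixed $k$,*

$$\bar\rho_k=(1+o(1))(2\log d)^{1/(k+1)},$$

*and this is attained by $L_i=\lceil(2\log d)^{i/(k+1)}\rceil$, $1\le i\le k$.*

Here order $\log\log d$ sizes are necessary and sufficient for a bounded price, and the dyadic sizes have bounded price. The two prices refer to different oracles, so Theorem 3 does not say that shifting lowers the risk. It shows that the gain in Theorem 1(b) depends on the position of the block boundaries.

**4. Consequences for wavelet regression.** Let $n=2^J$ in (1), fix an orthogonal discrete wavelet transform with a fixed coarsest level, and put

$$R(\hat f,f)=n^{-1}\sum_iE\{\hat f(i/n)-f(i/n)\}^2.$$

A *monotone rule* of size $L$ estimates each $L$-block by $\psi(\|x_B\|^2)x_B$, where $\psi:[0,\infty)\to[0,1]$ is nondecreasing and common to all blocks. Hard, soft and James–Stein block thresholding are examples.

THEOREM 4. *Let $\hat f^*$ be the SureBlock estimator, let $k=o(\log n/\log\log n)$, and let $\mathcal L$ consist of at most $k$ sizes in $[1,(n/2)^{1/2}]$. There is a function $f$, depending on $n$ and $\mathcal L$, such that*

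$$R(\hat f,f)\ge\Big(\frac12-o(1)\Big)\frac{\log n}{k\log\log n}\,R(\hat f^*,f)$$

*for every $\hat f$ that applies a monotone rule with size $L\in\mathcal L$ at the finest level. Both $L$ and $\psi$ may depend on the data. If instead $\mathcal L$ is the set of all dyadic sizes, the inequality holds with the factor $(1/6-o(1))\log n$.*

**5. Proofs.** We write $C,c$ for positive constants and $C_\varepsilon$ for constants depending on $\varepsilon\in(0,1]$. They may change from line to line.

5.1. *Notation and preparatory results.* Put $G(s,L)=sL/(s+L)$. This function is increasing in each argument, subadditive in $s$, and homogeneous and superadditive in $(s,L)$.

For $x\sim N(\mu,I_L)$ and $S=\|x\|$, we use the standard bound

$$P(|S^2-L-s|\ge t)\le2\exp[-c\min\{t,\,t^2/(L+s)\}]\tag{3}$$

and the formula of Stein (1981), in the form given by Cai and Zhou (2009, equation (5)):

$$r_L(\lambda,s)=L+E\Big[\frac{\lambda(\lambda-2L+4)}{S^2}I(S^2>\lambda)+(S^2-2L)I(S^2\le\lambda)\Big].\tag{4}$$

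The component of $x$ along $\mu$ is below $\sqrt s/2$ with probability at most $2/s$. Hence

$$E\min(1,u/S^2)\le(4u+2)/s.\tag{5}$$

LEMMA 1. *For $\lambda\ge0$ and $0<t<1/2$,*

$$\big|r_L(\lambda,s)^{1/2}-r_L(\lambda,0)^{1/2}\big|\le s^{1/2},\tag{6}$$

$$r_L(\lambda,0)\le t^{-1}(1-2t)^{-L/2}e^{-t\lambda}.\tag{7}$$

*If $\lambda=2L+a$ with $a\ge0$, then*

$$r_L(\lambda,0)\le4e^{-a/4},\qquad r_L(\lambda,s)\le L+(a+4)\min(1,5\lambda/s).\tag{8}$$

PROOF. The continuous map $g(x)=\hat\mu_\lambda(x)-x$ has Jacobian $-I$ for $S^2<\lambda$, and a Jacobian of norm $\lambda/S^2$ for $S^2>\lambda$. It is therefore 1-Lipschitz. Since $\hat\mu_\lambda(\mu+z)-\mu-\hat\mu_\lambda(z)=g(\mu+z)-g(z)$, (6) follows.

Next, $\|\hat\mu_\lambda\|^2\le(S^2-\lambda)_+\le t^{-1}e^{t(S^2-\lambda)}$, which gives (7). Taking $t=1/4$ gives the first part of (8). For the second, the bracket in (4) is at most $(a+4)\min(1,\lambda/S^2)$, and (5) applies. ∎

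Taking $a=4\Lambda$ gives a fact that we use repeatedly.

(O) *If $\ell\le2\Lambda$ and exactly $N\ge1$ blocks of a grid of size $\ell$ have nonzero energy, each at least $\Lambda^4$, then the threshold $2\ell+4\Lambda$ has risk at most $(1+o(1))N\ell$.*

LEMMA 2. *Let $\tau\ge0$, $r=r_\ell(\tau,s)$ and $v(s)=\min\{s,(\tau+1)^2/s\}$. Then*

$$r\ge\frac{(\ell-1)s}{\ell+s},\qquad r\ge\ell\Big(1-\frac{8\ell}s\Big),\tag{9}$$

$$r\ge c\{\min(s,\ell)+v(s)+e^{-\tau}\},\tag{10}$$

$$\min(Ks,A)\le\{(1+\varepsilon)A/\ell+C_\varepsilon K\}\,r\qquad\text{for all }A,K>0.\tag{11}$$

PROOF. Let $x_\perp$ be the part of $x$ orthogonal to $\mu$. Every scalar multiple of $x$ has loss at least $s\|x_\perp\|^2/S^2$. By the Poisson mixture representation of the noncentral chi-square law,

$$E\|x_\perp\|^2/S^2=E(\ell-1)/(\ell+2M),$$

where $M$ is Poisson with mean $s/2$. Jensen's inequality gives the first part of (9). The bracket in (4) is at least $-\min(2\ell,\ell^2/S^2)$, so (5) gives the second.

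These bounds imply $r\ge c\min(s,\ell)$ unless $\ell=1$ and $s\le16$. In that case $x$ has the wrong sign with probability at least $\Phi(-4)$, so $r\ge\Phi(-4)s$.

Put $v_0=\min(s,\tau^2/s)$. If $v_0<32\ell$, then $v_0\le32\min(s,\ell)\le Cr$. Otherwise, with probability at least $1/2$, we have $\|x-\mu\|\le\sqrt{2\ell}\le\sqrt{v_0}/4$. On this event $\|g(x)\|=\min(S,\tau/S)\ge3\sqrt{v_0}/4$, so $r\ge v_0/8$. As $v(s)\le2v_0+2\min(s,1)$, we obtain $v(s)\le Cr$.

If $s\ge1$, then $r\ge c$. If $s<1$, then $s\le Cr$, and (6) gives

$$Cr\ge r_\ell(\tau,0)\ge P(\chi_1^2\ge\tau+1)/(\tau+1)\ge ce^{-\tau}.$$

This proves (10). For (11), use $r\ge\ell/(1+\varepsilon)$ when $s\ge16\ell/\varepsilon$, and $s\le C_\varepsilon r$ otherwise. ∎

The next lemma uses the classical device of hiding coefficients just below the noise maxima [Donoho and Johnstone (1994)].

LEMMA 3. *Fix $\beta\in[0,1)$ and $\varepsilon\in(0,1)$. There are $c_0>0$ and $w=w_d>0$ with the following property for large $d$. Let $\theta$ vanish outside $[1,d/2]$. Consider a grid of size $L\le\Lambda$, with any shift, in which at least $W$ blocks have energy $w^2$, where $W\le d^\beta\Lambda$. With probability at least $1-d^{-c_0}$, every monotone rule on this grid has loss at least $(1-\varepsilon)(1-\beta)\Lambda W$.*

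PROOF. For a small fixed $\eta>0$, put $w^2=(1-\beta-2\eta)\Lambda$ and $T=L+w^2+\eta\Lambda\le2\Lambda$. At least $d/(4L)$ blocks lie inside $(d/2,d]$. Each has $S^2\ge T$ with probability at least

$$P\{\chi_1^2\ge1+(1-\beta-\eta)\Lambda\}\,P(\chi^2_{L-1}\ge L-1)\ge c\,d^{\beta+\eta-1}\Lambda^{-1/2}.$$

By Chebyshev's inequality, at least $d^{\beta+\eta/2}$ of them have $S^2\ge T$. By (3) and Markov's inequality, at least $(1-\eta)W$ blocks of energy $w^2$ have $S^2\le T$. Both statements hold outside an event of probability $d^{-c_0}$.

If $\psi(T)\ge\eta$, the former blocks contribute at least $\eta^2d^{\beta+\eta/2}\ge\Lambda W$ to the loss. If $\psi(T)<\eta$, each of the latter contributes at least $(w-\eta\sqrt{2\Lambda})^2$. It remains to take $\eta$ small. ∎

LEMMA 4. *Fix $\beta,\varepsilon\in(0,1)$, take $w$ from Lemma 3, and let $N=\lfloor d^\beta\rfloor$ and $2\le\ell\le\Lambda$. Let $I_1,\dots,I_N\subset[1,d/2]$ be $\ell$-blocks separated by gaps of at least $2\Lambda$. Let $\theta$ equal $w$ at the first point of each $I_j$, $\Lambda^2$ at the last point, and zero elsewhere. Let $W_L$ count the $I_j$ that are not contained in one $L$-block.*

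*Then $R_\ell(\theta)\le(1+o(1))N\ell$. With probability tending to one, for all $L$ simultaneously, every monotone rule of size $L$ has loss at least*

$$(1-\varepsilon)(1-\beta)\Lambda W_L\quad\text{if }L\le\Lambda,\qquad(1-\varepsilon)N\min(L,\Lambda)\quad\text{if }L\ge\Lambda^{1/2}.\tag{12}$$

PROOF. The bound on $R_\ell$ is (O). If $L\le\Lambda$ and $I_j$ is cut, then the $L$-block containing its first point has energy $w^2$. Lemma 3 and a union bound give the first part of (12).

Let $L\ge\Lambda^{1/2}$, and consider an $L$-block containing $j\ge1$ entries equal to $\Lambda^2$. Then $L\ge j\min(L,\Lambda)$ and $s\ge j\Lambda^4$, so

$$G(s,L)\ge jG(\Lambda^4,\min(L,\Lambda))=(1-o(1))\,j\min(L,\Lambda).$$

The loss on this block is at least $s\|x_\perp\|^2/S^2$. By (3), this is at least $(1-\varepsilon/3)G(s,L)$, except with probability $Ce^{-c\varepsilon^2L}$. By Markov's inequality, the exceptional blocks contain more than $\varepsilon N/3$ of the large entries with probability at most $C\varepsilon^{-1}e^{-c\varepsilon^2L}$. The sum of these probabilities over $L\ge\Lambda^{1/2}$ tends to zero. ∎

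LEMMA 5. *Let $Q=\operatorname{lcm}\{L\in\mathcal L:L\le\Lambda\}$, with $Q=1$ if this set is empty. Suppose that $Q=d^{o(1)}$ and that $\ell\le\Lambda$ does not divide $Q$. Then the blocks in Lemma 4 can be chosen so that, with probability tending to one, every monotone rule with size in $\mathcal L$ has loss at least $(1-\varepsilon)(1-\beta)\Lambda N$. In particular, $\rho(\mathcal L)\ge(1-o(1))\Lambda/\ell$.*

PROOF. Let $I_j$ be the $\ell$-block containing $u_j=Q(1+j\ell\lceil2\Lambda\rceil)$. For large $d$ these blocks satisfy the conditions of Lemma 4. Since $\ell\nmid u_j$, the block $I_j$ also contains $u_j+1$. Every $L\in\mathcal L$ with $L\le\Lambda$ divides $u_j$, so $W_L=N$. Now apply (12). The last assertion follows by letting $\beta,\varepsilon\downarrow0$. ∎

The remaining two lemmas are arithmetic. We use the prime number theorem in the form $\vartheta(m)=\sum_{p\le m}\log p\sim m$. We also use the sieve bound that, for $X\ge Y\ge\sqrt2$, at most $CX/\log Y$ integers in $[1,X]$ have no prime factor $\le Y$. For both, see Tenenbaum (2015).

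Let $\kappa(m,H)$ be the least size of a set of positive integers, each at most $e^H$, that contains a multiple of every integer in $[1,m]$. We call such a set a *cover*.

LEMMA 6. *For each $\varepsilon\in(0,1)$ there is $D$ such that $\kappa(m,H)\le\lceil(1+\varepsilon)m/H\rceil$ for all real $m\ge4$ and $H\ge D\log(m/2)$.*

PROOF. In this proof $o(\cdot)$ refers to $D\to\infty$. Thus $H\to\infty$ and $\log m=o(H)$.

First let $m\le H^{3/2}$, and put $k=\lceil(1+\varepsilon)m/H\rceil$. Distribute the primes up to $m$ greedily into $k$ groups, so that each product has logarithm at most $\vartheta(m)/k+\log m$. Multiply each product by

$$\prod_{p\le\sqrt m}p^{\lfloor\log_pm\rfloor}\le m^{\sqrt m}=e^{o(H)}.$$

An integer up to $m$ has at most one prime factor above $\sqrt m$, so it divides one of the resulting numbers. These numbers are at most $e^H$, because $\vartheta(m)\le(1+\varepsilon/2)m+C_\varepsilon$.

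For $m>H^{3/2}$ we use induction on $\lfloor m\rfloor$. Put $U=H^{1/2}$, and classify the integers up to $m$ by their largest prime factor $p$.

(i) *$p>m/U$.* The cofactor divides $\lfloor U\rfloor!=e^{o(H)}$. Pack the primes greedily into products of size at most $e^H/\lfloor U\rfloor!$, and multiply each product by $\lfloor U\rfloor!$. This uses at most $(1+o(1))m/H$ numbers.

(ii) *$m^{1/3}<p\le m/U$.* For some $T=2^iU\le m^{2/3}$ with $i\ge0$, we have $p\le m/T$ and the cofactor is at most $2T$. Pack the primes up to $m/T$ into at most $1+Cm/(TH)$ products of size at most $e^{H/4}$. Multiply each by every member of a minimal cover with parameters $(2T,3H/4)$.

(iii) *$p\le m^{1/3}$.* Multiply prime factors until the product exceeds $m^{1/3}$ or none is left. This factors the integer as $ab$ with $a\le2T$ and $b\le m/T$, for some $T=2^im^{1/3}\le m^{2/3}$ with $i\ge0$. Take all products of members of minimal covers with parameters $(2T,H_1)$ and $(m/T,H-H_1)$, where $H_1=H\log T/\log(m/2)$. Both $H_1$ and $H-H_1$ are at least $H/4$.

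Every parameter pair in (ii) and (iii) satisfies the hypothesis of the lemma, with first argument at most $m-1$. Hence each $T$ uses at most $C(1+T/H)\{1+m/(TH)\}$ numbers. Summing over the two geometric progressions, which lie in $[U,m^{2/3}]$, gives

$$C\Big(\log m+\frac{m^{2/3}}H+\frac m{UH}+\frac{m\log m}{H^2}\Big)=o(m/H).$$

This closes the induction when $D$ is large. ∎

LEMMA 7. *There is an absolute $C_0$ with the following property. For $m\ge H\ge C_0$, some set of at most $C_0m/H$ positive integers contains, for each $\ell\le m$, a multiple of $\ell$ not exceeding $e^{2H}\ell$.*

PROOF. Take $D$ from Lemma 6 with $\varepsilon=1/2$, and put $Z=e^{H/(2D)}$. For large $H$ we have $Z^{1/4}\ge H$, and $\kappa(T,H)\le1+2T/H$ for $T\le Z^2$. We may therefore assume $m>Z^2$.

List the prime factors of $\ell$ in increasing order, with multiplicity. Let $a$ be the longest initial product not exceeding $Z$, and let $b=\ell/a$. Then $a\le T_b:=\min(Z,m/b)$. Write $p(b)$ for the least prime factor of $b$, with $p(1)=\infty$. The sieve bound and a dyadic decomposition give, for $\sqrt2\le Y\le Z$ and $V\ge1$,

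$$\sum_{b\le Vm/Z,\ p(b)>Y}T_b\le Cm\,\frac{1+\log V}{\log Y}.\tag{13}$$

If $p(b)>Z^{1/4}$, multiply $b$ by the members of a minimal cover with parameters $(T_b,H)$. By the sieve bound and (13) with $V=Z$, all such $b\le m$ together use at most $Cm/H$ numbers.

Otherwise $Y<p(b)\le Y^2$ for some $Y=Z^{2^{-j}}\ge\sqrt2$ with $j\ge3$. Then $a>Z/Y^2\ge Z^{3/4}$, so $b\le Y^2m/Z$. The prime factors of $a$ are at most $Y^2$, so $a=a_1a_2$ with $Z^{1/4}<a_1\le Z^{1/4}Y^2$. Thus $a_1\le2U$ and $a_2\le T_b/U$ for one of $O(\log Y)$ values $U=2^iZ^{1/4}\le Z^{1/2}$.

Multiply $b$ by all products from minimal covers with parameters $(2U,H)$ and $(T_b/U,H)$. For each $b$ and $U$ this uses at most $CT_b/H^2$ numbers. By (13) with $V=Y^2$, each $Y$ uses at most $Cm(\log Y)/H^2$ numbers. The sum over $Y$ is at most $Cm(\log Z)/H^2\le Cm/H$. ∎

5.2. *Proof of Proposition 1.* Fix $\tau\ge0$, and let $R=\sum_Ir_\ell(\tau,s_I)$, where $I$ runs over the $\ell$-blocks. It suffices to prove the bounds with $R$ in place of $R_\ell$. By (10),

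$$R\ge c\min(\|\theta\|^2,1),\qquad R\ge c(d/\ell)e^{-\tau}.$$

If $\|\theta\|\le1$, letting $\lambda\to\infty$ gives $R_L\le\|\theta\|^2\le CR$. We may therefore assume $R\ge c$.

Put $a_*=(1+\varepsilon)\{\Lambda+L\log(1+1/\varepsilon)\}$. By (7) with $t=1/(2+2\varepsilon)$, we have $r_L(2L+a_*,0)\le4/d$. Use $\lambda=2L+a$, with $a=\min(4\tau,a_*)$ in (a) and (b), and with $a=a_*$ in (c). In each case

$$(d/L)\,r_L(\lambda,0)\le CR.\tag{14}$$

Write $h=a+4$, so that $h\le(1+\varepsilon)\Lambda+C_\varepsilon L$.

Consider (a) and (b). If $h>\varepsilon L$, then $\lambda\le3h/\varepsilon$. Treating the cases $h\le\varepsilon L$ and $h>\varepsilon L$ separately, we find from (8) that

$$r_L(\lambda,s)\le(1+\varepsilon)L+\min\{h,15h^2/(\varepsilon s)\}.$$

Also $r_L(\lambda,s)\le2r_L(\lambda,0)+2s$ by (6), and $h\le4(\tau+1)$. Therefore

$$r_L(\lambda,s)\le2r_L(\lambda,0)+F(s),\qquad F(s)=\min\{2s,(1+\varepsilon)L\}+\min\{h,C_\varepsilon v(s)\}.\tag{15}$$

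By (10) and (11),

$$F(s)\le\{(1+\varepsilon)^2L/\ell+C_\varepsilon\}\,r_\ell(\tau,s).\tag{16}$$

Since $F(s)/s$ is nonincreasing,

$$F(s)\le\sum_iF(s_i)\qquad\text{whenever }\max_is_i\le s\le\sum_is_i.\tag{17}$$

If $\ell\mid L$, each $L$-block is a union of $\ell$-blocks, and (14)–(17) with $\varepsilon=1$ give (a).

For (b), apply (17) to the intersections of $L$-blocks with $\ell$-blocks. Each $I$ has at most two pieces, with energies $s'\ge s''$. Since $s_I/2\le s'\le s_I$, we have $F(s')\le2F(s_I)$. Moreover $F(s'')\le F(s_I)+\min(h,C_\varepsilon s_I)$. By (11) and (16),

$$F(s')+F(s'')\le\{(1+\varepsilon)h/\ell+C_\varepsilon L/\ell\}\,r_\ell(\tau,s_I).$$

Summing over $I$ and renaming $\varepsilon$ gives (b).

For (c), (6) and (8) give

$$r_L(\lambda,s)\le2r_L(\lambda,0)+\min(2s,L+h).\tag{18}$$

The last term is subadditive in $s$, and each $I$ meets at most $3\ell/L$ of the $L$-blocks. Its sum over the $L$-blocks is thus at most $\sum_I\min\{2s_I,3\ell(L+h)/L\}$. Now (11) and (14), with $\varepsilon=1$, give (c). ∎

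5.3. *Proof of Theorem 1.* (a) The upper bound follows from Proposition 1, because $\ell\nmid L$ implies $\ell\ge q(L)$, and $q(L)\le2L$. If $\theta$ has a single nonzero entry, equal to $d$, then (9) and (O) give $R_L/R_1\ge(1-o(1))L$. This settles the lower bound for $L>\Lambda$. For $L\le\Lambda$ we have $q(L)=O(\log\Lambda)$, and Lemma 5 with $\ell=q(L)$ supplies the other term.

*Lower bounds in* (b) *and* (c). Let $|\mathcal L|\le k=o(\Lambda/\log\Lambda)$. Then $Q\le\Lambda^k=d^{o(1)}$. The least prime $\ell$ not dividing $Q$ satisfies $\vartheta(\ell-1)\le k\log\Lambda$. Hence

$$\ell\le(1+o(1))\,k\log\Lambda,\tag{19}$$

and Lemma 5 gives $\rho_k\ge(1-o(1))\Lambda/(k\log\Lambda)$.

*Upper bound in* (b). Fix $\varepsilon<1/2$, and put $H=(1-\varepsilon)\log\Lambda$ and $m=kH/(1+\varepsilon)$. As $\log m=o(H)$, Lemma 6 gives a cover of $[1,m]$ with at most $k$ members. Multiplying by powers of two, we may place every member in $(\Lambda^{1-\varepsilon}/2,\Lambda^{1-\varepsilon}]$.

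For $\ell\le m$, Proposition 1(a) bounds the risk ratio by $C\Lambda^{1-\varepsilon}$. For $\ell>m$, use any member $L$. The ratio is at most $(1+\varepsilon+o(1))\Lambda/m$ if $\ell\le L$, and at most $C\Lambda^\varepsilon$ otherwise. Since $m=\Lambda^{o(1)}$, the price is at most $(1+\varepsilon+o(1))\Lambda/m$. Now let $\varepsilon\downarrow0$.

For the stated size $L=\operatorname{lcm}(1,\dots,m)$, take $m$ maximal. The prime number theorem gives $m\sim\log\Lambda$, and maximality gives $(m+1)L>\Lambda/(\log\Lambda)^2$. The same three cases yield the price $(1+o(1))\Lambda/\log\Lambda$.

*Upper bound in* (c). By (b) we may assume $k\ge C_0+1$. Apply Lemma 7 with $H=(\delta/4)\log\Lambda$ and $m=(k-1)H/C_0$. Discard any members above $e^{2H}m$, and add the size $\lfloor m\rfloor$. By Proposition 1(a) and (c), the price is at most $C\Lambda^{\delta/2}+C(1+\Lambda/m)$, which has the required order.

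(d) Here $Q\le\Lambda$ is a power of two, so Lemma 5 applies with $\ell=3$. Conversely, the sizes 1 and 2 belong to the set. For $\ell\ge3$, use Proposition 1(b) and (c) with a dyadic $L\asymp\Lambda^{1/2}$. ∎

5.4. *Proof of Theorem 2.* (a) Proposition 1(c) gives $\rho(\{1,\dots,k\})\le C(1+\Lambda/k)$, which proves sufficiency.

Conversely, suppose $\rho(\mathcal L)\le K$ for a fixed $K\ge1$. We claim that, for large $d$, each integer $\ell\in[\Lambda^{1/2},\Lambda/(40K^2)]$ has a multiple in $\mathcal L$ that is at most $4K\ell$. One member of $\mathcal L$ serves at most $4K$ values of $\ell$, so the claim gives $|\mathcal L|\ge c\Lambda/K^3$.

Suppose the claim fails for $\ell$. Choose a prime $p\in(4\Lambda,8\Lambda]$. Apply Lemma 4 with $\beta=\varepsilon=1/2$, taking $I_j$ to be the $\ell$-block with index $jp$. Let $L\in\mathcal L$.

If $L>4K\ell$, then (12) gives loss at least $2KN\ell$. If $L<\ell$, then $W_L=N$. In the remaining case, $\ell<L\le4K\ell$ and $\ell\nmid L$. Any $L$ consecutive $\ell$-blocks contain $\ell$ multiples of $L$, of which $\gcd(\ell,L)\le\ell/2$ are multiples of $\ell$. So at least a fraction $\ell/(2L)\ge1/(8K)$ of these blocks are cut. Whether a block is cut depends only on its index modulo $L$, and $p$ is coprime to $L$. Hence $W_L\ge(N-L)/(8K)$.

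For every $L\in\mathcal L$ with $L\le4K\ell$, the loss is therefore at least

$$(1-o(1))\frac{\Lambda N}{32K}\ge(5/4-o(1))KN\ell.$$

Since $R_\ell\le(1+o(1))N\ell$, this contradicts $\rho(\mathcal L)\le K$.

(b) Only $\ell>m$ needs attention. By (9), $R_\ell\ge(1-1/m)\sum_IG(s_I,\ell)$. If $\|\theta\|\le1$, this is $(1-o(1))\|\theta\|^2$, and letting $\lambda\to\infty$ suffices. We may thus assume $R_\ell\ge c$.

Take $L=\lceil(m\Lambda)^{1/2}\rceil$, $\delta=(\Lambda/L)^{1/3}$ and $\lambda=(1+\delta)L$. By (7) with $t=\delta/(2+2\delta)$,

$$r_L(\lambda,0)\le4\delta^{-1}e^{-\delta^2L/8}\le d^{-3}.$$

For $s\le\delta L$, (6) now gives $r_L(\lambda,s)\le(1+\delta)^2G(s,L)+d^{-2}$.

For $s>\delta L$ we have $G(s,L)\ge\delta L/2\to\infty$. We use the James–Stein bound $r_L(L-2,s)\le2+G(s,L)$ [Donoho and Johnstone (1995)], together with

$$\|\hat\mu_\lambda-\hat\mu_{L-2}\|^2\le(\delta L+2)^2/(L-2)=o(\delta L).$$

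Thus $r_L(\lambda,s)\le(1+o(1))G(s,L)+d^{-2}$, uniformly in $s\ge0$. Finally,

$$\sum_BG(s_B,L)\le\sum_I\sum_{B\cap I\ne\emptyset}G(s_{B\cap I},L)\le\sum_IG(s_I,\ell+2L)\le\Big(1+\frac{2L}m\Big)\sum_IG(s_I,\ell),$$

and $L/m\to0$. ∎

5.5. *Proof of Theorem 3.* We first show that

$$\bar R_L\le\{(1+\varepsilon)^2L/\ell+C_\varepsilon\}\bar R_\ell\quad(\ell\le L),\qquad\bar R_L\le\{(1+\varepsilon)^2\Lambda/L+C_\varepsilon\}\bar R_\ell\quad(\ell\ge L).\tag{20}$$

Follow Section 5.2 with $R=\ell^{-1}\sum_Ir_\ell(\tau,s_I)$, where $I$ now runs over all intervals of length $\ell$ that meet $[1,d]$. The reduction to $R\ge c$ and the bounds (14)–(18) are unchanged.

If $\ell\le L$, cover each interval of length $L$ by $t=\lceil L/\ell\rceil$ subintervals of length $\ell$, in fixed relative positions. By (17), $\sum_BF(s_B)\le t\sum_IF(s_I)$. Since $t\ell/L\le1+\ell/L$, (16) gives the first bound in (20).

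If $\ell\ge L$, each $I$ contains $t=\lfloor\ell/L\rfloor$ disjoint intervals of length $L$, in fixed relative positions. By (11),

$$t\sum_B\min(2s_B,L+h)\le\sum_I\min\{2s_I,t(L+h)\}\le\{(1+\varepsilon)t(L+h)+C_\varepsilon\ell\}R.$$

Dividing by $tL\ge\ell/2$ and using (18) gives the second bound.

(a) The bound $\bar\rho\le C\gamma$ follows by applying (20) to the members of $\mathcal L$ on either side of $\ell$.

For the lower bounds we use *large* entries, equal to $d$, and *weak* entries, equal to the number $w$ of Lemma 3 with $\beta=0$. Unless stated otherwise, take $\varepsilon=1/2$ in that lemma. By (9), an $L$-block containing a large entry has risk at least $(1-o(1))L$. A single large entry therefore gives $\bar\rho\ge(1-o(1))L_1$.

Suppose $L_i\le\Lambda$. Put large entries at $1$ and $1+2L_i$, and a weak entry at $1+L_i$. For $\ell=2L_i$, the weak entry shares a block with a large one under every shift, so (O) gives $\bar R_\ell\le5L_i$. For $L\le L_i$ the weak entry is always alone, so $\bar R_L\ge\Lambda/3$. For $L\ge L_{i+1}$ we have $\bar R_L\ge L_{i+1}/2$. Hence $\bar\rho\ge c\gamma$.

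Multiplying the terms in the definition of $\gamma$, up to the last $L_i<\Lambda$, shows that $\gamma^{k+1}\ge\Lambda$. With $u=\Lambda^{1/(k+1)}$, the sizes $\lceil u^i\rceil$ have $\gamma\le2u$. This proves (a).

(b) By (20), the sizes $\lceil u^i\rceil$ have price at most $(1+o(1))u$.

Now let $\mathcal L$ be optimal, so that $\gamma(\mathcal L)\le Cu$. By induction, $L_i\le(Cu)^i=o(\Lambda)$ for $i\le k$; in particular, $\mathcal L$ has exactly $k$ members. Also $\Lambda\le(Cu)^kL_1$, so $L_1\to\infty$. The $k+1$ numbers

$$L_1,\quad L_2/L_1,\quad\dots,\quad L_k/L_{k-1},\quad\Lambda/L_k$$

have product $\Lambda$. It suffices to show that $\bar\rho(\mathcal L)$ is at least $1-o(1)$ times each of them. This was done above for $L_1$. Fix an integer $t\ge2$.

For $\Lambda/L_k$, place entries at $1+jL_k$, $0\le j\le t^2$, large if $t\mid j$ and weak otherwise. Here $\varepsilon$ in Lemma 3 is arbitrary. With $\ell=tL_k$, (O) gives $\bar R_\ell\le(1+o(1))t(t+1)L_k$. For every $L\le L_k$, Lemma 3 gives $\bar R_L\ge(1-\varepsilon-o(1))t(t-1)\Lambda$. Let $t\to\infty$ and $\varepsilon\downarrow0$.

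For $L_{i+1}/L_i$, fix $\delta\in(0,1/2)$, and put $\ell=\lceil(1+\delta)L_i\rceil$ and $b=\lfloor\ell/2\rfloor$. Place a weak entry at $1+b$. Place large entries at $1$, at $1+\ell$, and at $j\lceil\Lambda\rceil$ for $1\le j\le t$. Then $\bar R_\ell\le(1+o(1))(t+2)\ell$.

Members $L\ge L_{i+1}$ have $\bar R_L\ge(1-o(1))tL_{i+1}$. For $L\le L_i$, the weak entry is alone under $\min(L,b,\ell-b,\ell-L)\ge\delta L$ of the shifts. Thus $\bar R_L\ge\delta\Lambda/3\ge tL_{i+1}$ for large $d$. Since $\ell\sim(1+\delta)L_i$, letting $t\to\infty$ and $\delta\downarrow0$ finishes the proof. ∎

5.6. *Proof of Theorem 4.* Let $d=n/2$, and fix $\beta\in(3/4,1)$ and $\varepsilon\in(0,1)$. Take $\ell$ as in (19), or $\ell=3$ in the dyadic case, and let $\theta$ be the vector given by Lemma 5. Choose $f$ so that its standardized discrete wavelet coefficients equal $\theta$ at the finest level and vanish elsewhere. The lower bounds in Lemmas 3 and 4 use only blocks inside $[1,d]$. By orthogonality,

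$$n\sigma^{-2}R(\hat f,f)\ge(1-o(1))(1-\varepsilon)(1-\beta)\Lambda N.$$

Theorem 1(a) of Cai and Zhou (2009) states that, at a level with $d'$ coefficients and for every mean vector, the total risk of SureBlock exceeds the block oracle risk by at most $Cd'^{3/4}(\log d')^{5/2}$. An incomplete last block contributes $O(d'^{1/2}\log d')$ to the risk and to its unbiased estimate over the search range, so its treatment does not affect this bound.

The oracle risk is zero at the coarser levels, and at most $(1+o(1))N\ell$ at the finest. Since $\beta>3/4$,

$$n\sigma^{-2}R(\hat f^*,f)\le(1+o(1))N\ell+Cn^{3/4}(\log n)^{5/2}=(1+o(1))N\ell.$$

Letting $\beta\downarrow3/4$ and $\varepsilon\downarrow0$ slowly with $n$ gives a risk ratio of at least $(1/4-o(1))\Lambda/\ell$. Both assertions follow. ∎
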